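# DPLN: Differentially Private Convex Learning with Noise Set by the Gradients at the Solution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private optimizers add noise in proportion to a bound on the gradient norms. The DPIS mechanism of Wei et al. lowers this noise as the gradients shrink during training, which raises a basic question: must the large gradients met along the way be paid for at all? We prove that for convex losses they need not be.

We present DPLN, a polynomial-time private algorithm with the following guarantee. Suppose that wherever the population gradient has norm at most $r$, the standard error bound for a clipped private mean is below $r$ by a polylogarithmic factor. Then DPLN finds a point with gradient norm at most $r$. It does not know $r$, and it needs no Lipschitz, smoothness or moment bound at other points. For approximate differential privacy, we prove a local minimax lower bound that matches up to logarithms at every convex problem. The theorem yields the known rates for heavy tails, growth conditions and user-level privacy, up to logarithms, from one algorithm. On problems such as Poisson regression, it improves exponentially on bounds that use global gradient moments.

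## 1 INTRODUCTION

DP-SGD [1] protects a training set by clipping each gradient and adding noise proportional to the clipping bound. A bound that suits the start of training can be far too large at the end. Wei, Bao, Xiao and Yang [26] exploit this in DPIS. They sample records in proportion to their gradient norms, and tie both the noise and the clipping bound to the current mean norm. They analyze the privacy of each step and measure the accuracy of the final model experimentally.

Their work points to a stronger possibility: the cost of privacy might be determined entirely by the gradients *where training ends*. Existing theory does not show this. General bounds for private convex learning depend on a Lipschitz constant [11, 12, 16], or on gradient moments over the whole domain [9, 19, 20, 21]. Bounds that benefit from shrinking gradients need additional structure, such as linear regression [25] or interpolation with growth [5]. Small gradients at the exact optimum are known to be insufficient [5].

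We show that the right place to measure gradients is the set of approximate solutions. Let $F$ be the population loss, and let $\mathrm{err}(\theta)$ be the error bound for privately estimating the single vector $\nabla F(\theta)$ with the best clipping threshold. Informally, our algorithm DPLN (DP with local norms) satisfies

$$\sup_{\theta:\ \|\nabla F(\theta)\|\le r}\mathrm{err}(\theta)\le \frac{r}{\mathrm{polylog}}\quad\Longrightarrow\quad \|\nabla F(\hat\theta)\|\le r .$$

Thus, problem by problem, privately finding an approximate solution is about as easy as privately checking one with a clipped mean.

There are two obstacles. First, the set of approximate solutions is unknown, may be nonconvex, and may be extremely thin. Noisy iterates generally lie outside it, where the hypothesis says nothing. Second, the right threshold is unknown. A candidate obtained with too small a threshold could look excellent on the sample, while rare records with huge gradients make it poor on the population.

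One geometric lemma removes both obstacles. After the losses are truncated in a way that preserves convexity, every approximate solution of the truncated problem is an approximate solution of the original one. This holds however large the truncation bias is elsewhere.

The contributions are (i) the localized guarantee, for pure and approximate privacy (Theorem 3.1), (ii) a lower bound at every convex problem (Theorem 4.5), and (iii) applications that recover and extend separate lines of work (Section 5).

## 2 PRELIMINARIES

### 2.1 Differential Privacy

*Definition 2.1 (Differential Privacy).* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$ and all datasets $D,D'$ of size $n$ that differ in one record.

Throughout, $\epsilon\in(0,1]$, $\delta\in[0,1/2]$, and norms are Euclidean. In dimension $d$, put

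$$\kappa=\sqrt d/\epsilon\ \text{ if }\delta>0,\qquad \kappa=d/\epsilon\ \text{ if }\delta=0 .$$

We use the standard Gaussian and exponential mechanisms [14], with the usual Gaussian and Gamma tail bounds.

**Lemma 2.2 (Noise).** *Fix $\ell\ge1$, and define a random $Z\in\mathbb R^{d+2}$ and a number $k\ge\ell$ as follows.*

- *If $\delta>0$, let $Z\sim\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma=3\sqrt{2\ln(1.25/\delta)}/\epsilon$, and let $k=\max\{\ell,\sigma(\sqrt{d+2}+\sqrt{2\ell})\}$.*
- *If $\delta=0$, let $Z$ have density proportional to $e^{-\epsilon\|\cdot\|/3}$, and let $k=6(d+2+\ell)/\epsilon$.*

*Adding $Z$ to a statistic of $L_2$ sensitivity at most 3 is $(\epsilon,\delta)$-DP, and $\Pr[\|Z\|>k]\le e^{-\ell}$.*

### 2.2 Convex Learning and Gradient Estimation

Each record $z$ defines a convex loss $f(\cdot;z):\mathbb R^d\to\mathbb R$. Privacy is required on all datasets. For utility, the records are i.i.d., each $f(\theta;z)$ is integrable, and $F(\theta)=\mathbb Ef(\theta;z)$ is differentiable. Individual losses may be nonsmooth, and Section 3.1 explains how to treat a nondifferentiable $F$.

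The subgradients of a finite expectation of convex functions are exactly the expectations of measurable selections of their subgradients [24]. In particular, for each $\theta$, the gradient $g(\theta)=\nabla f(\theta;z)$ exists almost surely and has mean $\nabla F(\theta)$.

*Definition 2.3 (Estimation Error).* With $X=\|g(\theta)\|$, let

$$\mathrm{err}(\theta)=\min_{c\ge0}\left\{\frac{\kappa c}{n}+\mathbb E(X-c)_++\sqrt{\frac{\mathbb E\min(X,c)^2}{n}}\right\}.\tag{1}$$

The three terms bound the noise, the bias and the sampling error of a private mean clipped at $c$, up to logarithms.

For any $c,C\ge0$ we have $\min(X,C)\le\min(X,c)+\min((X-c)_+,C)$. Hence

$$\sqrt{\mathbb E\min(X,C)^2}\le\sqrt{\mathbb E\min(X,c)^2}+\sqrt{C\,\mathbb E(X-c)_+}.\tag{2}$$

### 2.3 Tools

Fix a radius $R$. For a threshold $C>0$, define the *Lipschitz extension* of a loss and its expectation:

$$f_C(\theta;z)=\min_{\|y\|\le28R}\{f(y;z)+C\|\theta-y\|\},\qquad F_C(\theta)=\mathbb Ef_C(\theta;z).$$

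**Lemma 2.4 (Extension).** *The function $f_C(\cdot;z)$ is convex and $C$-Lipschitz. If $\|\theta\|<28R$ and $\nabla f(\theta;z)$ exists with norm at most $C$, then it is the only subgradient of $f_C(\cdot;z)$ at $\theta$.*

*Proof.* Partial minimization preserves convexity and the Lipschitz bound. In the second case, $f(y;z)+C\|\theta-y\|\ge f(\theta;z)$ for all $y$, so $f_C=f$ at $\theta$. Also $f_C\le f$ near $\theta$. Every subgradient of $f_C$ at $\theta$ is therefore a subgradient of $f$. ∎

**Lemma 2.5 (Proximal Maps [22]).** *For a finite convex function $\Phi$ and $\mu>0$, let*

$$u(x)=\arg\min_u\{\Phi(u)+\tfrac\mu2\|u-x\|^2\},\qquad G(x)=\mu(x-u(x)).$$

*Then $G(x)\in\partial\Phi(u(x))$, the map $u$ is 1-Lipschitz, and $G$ is $\mu$-Lipschitz. If $G_0\in\partial\Phi(\theta)$, the center $x=\theta+G_0/\mu$ gives $(u(x),G(x))=(\theta,G_0)$.*

**Lemma 2.6 (Concentration).** *(a) [23] If $h_1,\dots,h_m$ are i.i.d. vectors of norm at most 1, then with probability at least $1-2e^{-\ell}$,*

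$$\Big\|\sum_i(h_i-\mathbb Eh_i)\Big\|\le\sqrt{2\ell m\,\mathbb E\|h_1\|^2}+2\ell .$$

*(b) (Chernoff) If $Y$ is a sum of independent variables in $[0,1]$, then with probability at least $1-2e^{-\ell}$, both $Y\le2\mathbb EY+\ell$ and $\mathbb EY\le2Y+2\ell$.*

## 3 DPLN

### 3.1 Solution Overview

DPLN takes a radius $R$, a resolution $\nu\in(0,R]$, a range $[r_0,r_1]$ of accuracies with $r_0>0$, and a failure probability $\beta$. These enter the guarantee only through logarithms. Set

$$L=\lceil\log_2(12R/\nu)\rceil,\quad J=\lceil\log_2(r_1/r_0)\rceil+1,\quad B=J(L+1),\quad \ell=\ln(7B/\beta).$$

Take $k$ from Lemma 2.2, assume $n\ge B$, and put

$$m=\lfloor n/B\rfloor,\quad\tau=k/m,\quad W=k^2/\ell,\quad\lambda=600L,\quad\Lambda=2\lambda B\max\{k/\kappa,\ell\}.$$

Note that $L\ge4$ and $W\ge k\ge\ell\ge1$. Moreover $\Lambda=O(L^2J\ell\sqrt{\ln(2/\delta)})$, with the last factor omitted when $\delta=0$. Define the set of approximate solutions

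$$\mathcal S_r=\{\theta:\ \|\theta\|\le27R,\ \|\nabla F(\theta)\|\le r\}.$$

**Theorem 3.1 (Privacy and Utility of DPLN).** *Algorithm 1 is $(\epsilon,\delta)$-DP. Let $r\in[r_0,r_1]$ be any number such that*

1. *$\mathrm{err}(\theta)\le r/\Lambda$ for every $\theta\in\mathcal S_r$;*
2. *some $\theta^*$ with $\|\theta^*\|\le R$ has $\|\nabla F(\theta^*)\|\le r/\Lambda$;*
3. *$\|\nabla F(\theta')-\nabla F(\theta)\|\le r/\Lambda$ whenever $\theta\in\mathcal S_r$ and $\|\theta'-\theta\|\le\nu$.*

*Then, with probability at least $1-\beta$, the output satisfies $\|\nabla F(\hat\theta)\|\le r$ and $\|\hat\theta\|\le12R$. In particular, $F(\hat\theta)-\min_{\|\theta\|\le R}F(\theta)\le13Rr$.*

Condition 1 is the substantive one. Condition 2 holds if the ball of radius $R$ contains a minimizer. Condition 3 asks for enough numerical resolution. It holds if $\nabla F$ is $H$-Lipschitz near $\mathcal S_r$ and $\nu\le r_0/(\Lambda H)$, so only $\log H$ matters.

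**Nondifferentiable objectives.** Shift the argument of each loss by its own uniform random vector from a ball of radius $t\le R$. Let $\Gamma$ be a Lipschitz constant of $F$ on the ball of radius $30R$. On the region we use, the new objective lies between $F$ and $F+\Gamma t$ and has an $O(d\Gamma/t)$-Lipschitz gradient. If $F$ has a minimizer of norm at most $R/2$, minimizing the new objective within distance $R/2$ of it gives a point with gradient norm at most $2\Gamma t/R$. Conditions 2 and 3 then hold for small $t$ and $\nu$, at a cost polylogarithmic in $\Gamma$.

### 3.2 Rationale of Using Extensions

Clipped gradients need not be the gradients of any convex function. The extension $f_C$ bounds a record's influence in the same way, but keeps convexity.

For a suitable $C$, Condition 1 makes the gradients of $F_C$ and $F$ close on $\mathcal S_r$. Elsewhere they may be unrelated. By convexity, however, any point where $F_C$ has a small gradient is joined to $\theta^*$ by a curve of such points. This curve cannot leave $\mathcal S_r$: at the exit, $\nabla F$ would have norm $r$ while still being close to a small gradient of $F_C$. Lemma 4.2 makes this precise.

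### 3.3 Private Minimization and Threshold Selection

For each threshold, DPLN solves $L$ proximal problems on fresh batches. It doubles the regularization each time and releases each solution with noise. This schedule is recursive regularization [2, 4]. The released points need not lie in $\mathcal S_r$. The sampling error, however, depends only on the gradients at the *population* proximal points, and those do lie in $\mathcal S_r$.

Thresholds are tried in increasing order. A candidate is accepted if its clipped mean gradient, its number of clipped records and its clipped second moment are all small. This test cannot see rare huge gradients. Lemma 4.2 shows that it does not need to.

### 3.4 Complete Algorithm

Each occurrence of $Z$ below is an independent draw.

---

**Algorithm 1:** DPLN

1. Split the dataset by position into $B$ disjoint batches of size $m$.
2. **For** $i=1,\dots,J$:
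   1. Set $C=2^ir_0/(\lambda\tau)$ and $x_1=0$.
   2. **For** $j=1,\dots,L$, take an unused batch $\mathcal B$ and set $\mu_j=2^{j-1}\tau C/R$. Compute a point $\hat u_j$ within distance $C/(2m\mu_j)$ of the minimizer of
      $$\frac1m\sum_{z\in\mathcal B}f_C(\theta;z)+\frac{\mu_j}2\|\theta-x_j\|^2.\tag{3}$$
      Set $w_j=\hat u_j+\frac{C}{m\mu_j}Z_{1:d}$ and $x_{j+1}=(x_j+w_j)/2$.
   3. Take an unused batch. For each record $z$ in it, let $g_z$ be a fixed choice of subgradient of $f(\cdot;z)$ at $w_L$, and let $h_z=g_z/\max(C,\|g_z\|)$. Compute
      $$A=\sum_zh_z,\qquad N=\sum_z\mathbf 1[\|g_z\|>C],\qquad V=\sum_z\|h_z\|^2,$$
      and $(\tilde A,\tilde N,\tilde V)=(A,N,V)+Z$.
   4. **If** $\|w_L\|\le12R$, $\|\tilde A\|\le(6L+10)k$, $\tilde N\le4k$ and $\tilde V\le5W$, **return** $w_L$.
3. **Return** $0$.

---

Problem (3) is a convex program in $\theta$ and one variable $y$ per record. Given value and subgradient oracles, the ellipsoid method solves it in time polynomial in $n$, $d$ and the logarithms of the numerical ranges involved.

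**Limitations.** The theorem concerns unconstrained convex problems, so it does not cover the neural networks trained in [26]. The constants and logarithms are not optimized, and the algorithm is much slower than DP-SGD. The quantity err depends on gradient norms alone, so it does not capture gains from sparsity or low rank.

## 4 THEORETICAL ANALYSIS

### 4.1 Privacy and Utility Analysis

**Privacy analysis.** A record belongs to at most one batch, and each batch is used for one release. Condition on the earlier releases.

Replacing a record changes (3) by a $(2C/m)$-Lipschitz function, which moves its minimizer by at most $2C/(m\mu_j)$. Including the solver's tolerance, $(m\mu_j/C)\hat u_j$ has sensitivity at most 3. The statistic $(A,N,V)$ has sensitivity at most $\sqrt6<3$. By Lemma 2.2, the affected release is $(\epsilon,\delta)$-DP. Everything after it is postprocessing that uses only the other batches.

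**Utility analysis.** Fix $r$ as in Theorem 3.1. Let $C^\circ$ be the first threshold for which $a:=\tau C^\circ\ge2r/\lambda$. The choice of $J$ ensures that it exists, and $a<4r/\lambda$. Since $L\ge4$,

$$r/\Lambda\le r/\lambda\le a/2,\qquad(6L+43)\,a\le r/8.\tag{4}$$

Write $F^\circ=F_{C^\circ}$.

**Lemma 4.1 (Gradients at Approximate Solutions).** *Let $\theta\in\mathcal S_r$ and $X=\|g(\theta)\|$. Then*

- *(a) $\mathbb E[X\mathbf 1[X>C^\circ]]\le a$, and hence $\Pr[X>C^\circ]\le\tau$;*
- *(b) $\|G-\nabla F(\theta)\|\le2a$ for every $G\in\partial F^\circ(\theta)$;*
- *(c) $m\,\mathbb E\min(X/C^\circ,1)^2\le1.5W$.*

*Proof.* Let $c$ attain the minimum in (1). Since $n/m\le2B$, Condition 1 gives

$$\tau c+\mathbb E(X-c)_++\sqrt{\frac{\ell\,\mathbb E\min(X,c)^2}{m}}\le\frac\Lambda\lambda\,\mathrm{err}(\theta)\le\frac a2.\tag{5}$$

Thus $c\le C^\circ/2$. When $X>C^\circ$ we have $X\le2(X-c)$, which proves (a).

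For (b), write $G=\mathbb Eh(z)$ with $h(z)\in\partial f_{C^\circ}(\theta;z)$. By Lemma 2.4, $\|h(z)-g(\theta)\|\le2X\mathbf 1[X>C^\circ]$. Now apply (a).

For (c), combine (2) and (5) with $\ell C^\circ/m\le a$:

$$\sqrt{\ell\,\mathbb E\min(X,C^\circ)^2/m}\le a/2+a/\sqrt2\le\sqrt{1.5}\,a .$$

Square this and substitute $a=kC^\circ/m$. ∎

The next lemma is the key step. Its hypothesis places no restriction on the gradient distribution at $\theta$.

**Lemma 4.2 (No False Solutions).** *If $\|\theta\|\le12R$ and some $G\in\partial F^\circ(\theta)$ has $\|G\|\le r/8$, then $\theta\in\mathcal S_r$.*

*Proof.* Choose $G^*\in\partial F^\circ(\theta^*)$. Since $\theta^*\in\mathcal S_r$, Lemma 4.1(b) and Condition 2 give

$$\|G^*\|\le3a\le r/8.\tag{6}$$

Apply Lemma 2.5 to $F^\circ$ with $\mu=r/(52R)$. The centers $\theta^*+G^*/\mu$ and $\theta+G/\mu$ are at distance at most $13R+(r/4)/\mu=26R$. Move the center along the segment between them. This gives a continuous curve $u(t)$ from $\theta^*$ to $\theta$, and subgradients $G(t)\in\partial F^\circ(u(t))$, with

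$$\|u(t)\|\le27R,\qquad\|G(t)\|\le r/8+26R\mu=5r/8 .$$

A differentiable convex function has a continuous gradient, and $\|\nabla F(\theta^*)\|<r$. If $\|\nabla F(\theta)\|>r$, then $\|\nabla F(u(t))\|=r$ for some $t$. That point belongs to $\mathcal S_r$, so Lemma 4.1(b) yields $r\le5r/8+2a<r$, a contradiction. ∎

**The good event.** For a minimization batch, let $(u_j,G_j)$ be the pair given by Lemma 2.5 for $F_C$, weight $\mu_j$ and center $x_j$. Write $G_j=\mathbb Eh(z)$ with $h(z)\in\partial f_C(u_j;z)$. These objects are determined before the batch is read, so Lemma 2.6(a) applies to the vectors $h(z)/C$.

Likewise, $w_L$ is determined before its test batch is read. Lemma 2.6(a) therefore applies to $A$, and Lemma 2.6(b) to $N$ and $V$. Expectations below are conditional on the earlier steps.

With probability at least $1-7Be^{-\ell}=1-\beta$, all these inequalities hold and every noise vector has norm at most $k$. We work on this event.

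**Lemma 4.3 (Completeness).** *If the algorithm reaches threshold $C^\circ$, it accepts the candidate.*

*Proof.* We show by induction that

$$\|u_j\|\le11R-6R\cdot2^{1-j},\qquad\|G_j\|\le(6j+1)a.\tag{7}$$

For $j=1$ we have $\mu_1=a/R$. By (6), the center $\theta^*+G^*/\mu_1$ is within $4R$ of $x_1=0$. Lemma 2.5 gives $\|u_1\|\le5R$ and $\|G_1\|\le3a+4a$.

Assume (7) for $j$. By (4) and Lemma 4.2, $u_j\in\mathcal S_r$. Since $\|h(z)\|\le\min(\|g(u_j)\|,C^\circ)$, Lemmas 4.1(c) and 2.6(a) give

$$\Big\|\frac1m\sum_{z\in\mathcal B}h(z)-G_j\Big\|\le\frac{C^\circ}m\big(\sqrt{3\ell W}+2\ell\big)\le4a .$$

The vector on the left is a subgradient of (3) at $u_j$, because $G_j=\mu_j(x_j-u_j)$. By strong convexity, the minimizer of (3) is within $4a/\mu_j$ of $u_j$. The solver adds at most $a/(2\mu_j)$ and the noise at most $a/\mu_j$. Hence

$$\|w_j-u_j\|\le6a/\mu_j=6R\cdot2^{1-j}.\tag{8}$$

At weight $\mu_{j+1}=2\mu_j$, the pair $(u_j,G_j)$ corresponds to the center $u_j+G_j/\mu_{j+1}=(x_j+u_j)/2$. By (8), the actual center $x_{j+1}$ is within $3a/\mu_j$ of it. Lemma 2.5 gives $\|u_{j+1}-u_j\|\le3R\cdot2^{1-j}$ and $\|G_{j+1}-G_j\|\le6a$. This completes the induction.

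Now (8) gives $\|w_L-u_L\|\le\nu$, so $\|w_L\|\le12R$. By (7), Lemma 4.1(b) and Condition 3,

$$\|\nabla F(w_L)\|\le(6L+4)a\le r .$$

Thus Lemma 4.1 applies at $w_L$. It gives $\mathbb EN\le k$ and $\mathbb EV\le1.5W$. It also bounds the clipping bias by $a$, so $\|\mathbb EA\|\le(6L+5)k$.

On the good event, $N\le3k$, $V\le4W$ and $\|A-\mathbb EA\|\le4k$. Noise of norm at most $k$ leaves all three statistics within their acceptance bounds. ∎

**Lemma 4.4 (Soundness).** *A candidate $w$ accepted at a threshold $C\le C^\circ$ lies in $\mathcal S_r$.*

*Proof.* Acceptance gives $N\le5k$ and $V\le6W$. By Lemma 2.6(b), $\mathbb EN\le12k$ and $\mathbb EV\le14W$. Lemma 2.6(a) then gives $\|A-\mathbb EA\|\le(\sqrt{28}+2)k\le8k$, so $\|\mathbb EA\|\le(6L+19)k$.

Take any $G\in\partial F^\circ(w)$ and write $G=\mathbb Eh^\circ(z)$ with $h^\circ(z)\in\partial f_{C^\circ}(w;z)$. When $\|g(w)\|\le C$, both $h^\circ(z)$ and $Ch_z$ equal $g(w)$. Otherwise they differ by at most $2C^\circ$, and this has probability $\mathbb EN/m\le12\tau$. Therefore

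$$\|G\|\le\frac Cm\|\mathbb EA\|+24a\le(6L+43)a\le r/8 .$$

Since $\|w\|\le12R$, Lemma 4.2 applies. ∎

*Proof of Theorem 3.1.* Privacy was shown above. On the good event, Lemma 4.3 shows that the algorithm stops at some threshold $C\le C^\circ$. Lemma 4.4 shows that its output lies in $\mathcal S_r$. The bound on the loss follows from convexity. ∎

### 4.2 Lower Bound

We now show that the estimation error is unavoidable near *every* problem. The hard instances add to each loss a linear term that is no larger, in distribution, than a gradient the problem already has.

**Theorem 4.5 (Local Lower Bound).** *Let $0<\delta\le\epsilon/(10\sqrt d)$. Fix a problem as in Section 2.2 and a point $\theta^\circ$. There is a family of random vectors $v$, independent of $z$, with these properties.*

- *Each $\|v\|$ is stochastically dominated by $\|g(\theta^\circ)\|$, and $\|\mathbb Ev\|\le\mathrm{err}(\theta^\circ)$.*
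- *For every $(\epsilon,\delta)$-DP algorithm on $n$ samples of the loss $f(\theta;z)+\langle v,\theta\rangle$, some member of the family has*
$$\Pr\big[\|\nabla F(\hat\theta)+\mathbb Ev\|\ge\mathrm{err}(\theta^\circ)/250\big]\ge1/32 .$$

*This holds even if the algorithm knows the distribution of $z$.*

To compare the two theorems, suppose Condition 1 holds at $r$ but fails at $r/2$. Then some $\theta^\circ\in\mathcal S_{r/2}$ has $r/(2\Lambda)<\mathrm{err}(\theta^\circ)\le r/\Lambda$. The perturbations shift the population gradient by at most $r/\Lambda$, yet they force an error of $r/(500\Lambda)$. In this local minimax sense, Theorem 3.1 is optimal up to a factor $O(\Lambda)$.

*Proof.* The vector $-\nabla F(\hat\theta)$ is a private estimate of $\mathbb Ev$, so it suffices to bound the error of such estimates. We may assume $\mathrm{err}:=\mathrm{err}(\theta^\circ)>0$.

Represent $X=\|g(\theta^\circ)\|$ in distribution as $X^*(U)$, where $U$ is uniform on $(0,1)$ and $X^*$ is nonincreasing. Let $t_0=\min(1,\kappa/n)$. Put $Q=X^*(t_0)$ if $t_0<1$, and $Q=0$ otherwise. Define

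$$T(t)=\int_0^tX^*(u)\,du,\qquad\Psi=\mathbb E\min(X,Q)^2 .$$

Taking $c=Q$ in (1) gives $\mathrm{err}\le T(t_0)+\sqrt{\Psi/n}$, so one of these two terms is at least $\mathrm{err}/2$.

Conversely, $T(t_0)\le t_0c+\mathbb E(X-c)_+$ for every $c$, so $T(t_0)\le\mathrm{err}$. Also $Q/n\le T(t_0)$, and (2) then gives $\sqrt{\Psi/n}\le2\,\mathrm{err}$.

**Case 1: $\sqrt{\Psi/n}\ge\mathrm{err}/2$.** Let $Y=\min(X^*(U),Q)$ and $v=sYe_1$, where $s\in\{\pm1\}$ has conditional mean $\pm b$ with $b=Y/(4\sqrt{n\Psi})$. Since $n\Psi\ge\kappa Q^2\ge Q^2$, we have $b\le1/4$. The two choices of sign give $\mathbb Ev=\pm\frac14\sqrt{\Psi/n}\,e_1$, which has norm at most err.

The KL divergence between the two $n$-sample distributions is at most

$$n\,\mathbb E\Big[b\ln\frac{1+b}{1-b}\Big]\le3n\,\mathbb Eb^2=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/3$. Under one of the signs, any estimate therefore errs by at least $\frac14\sqrt{\Psi/n}\ge\mathrm{err}/8$ with probability at least $1/3$.

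**Case 2: $T(t_0)\ge\mathrm{err}/2$.** We use the fingerprinting method [13]. Let $t=t_0/40$, so that $T(t)\ge\mathrm{err}/80$. Draw $p$ uniformly from $[-1,1]^d$. Given $p$, let $s\in\{\pm1\}^d$ have independent coordinates with mean $p$, and set

$$v=X^*(U)\,\mathbf 1[U\le t]\,s/\sqrt d .$$

Then $\mathbb E[v\mid p]=T(t)p/\sqrt d$, which has norm at most err. Multiply the estimate of this mean by $\sqrt d/T(t)$ and project it onto the ball of radius $\sqrt d$. Call the result $\hat p$.

Differentiating the likelihood gives

$$(1-p_j^2)\,\partial_{p_j}\mathbb E[\hat p_j\mid p]=\mathbb E\Big[\hat p_j\sum_i\mathbf 1[U_i\le t](s_{ij}-p_j)\ \Big|\ p\Big].$$

Integrating by parts and summing over $j$, we obtain

$$2\,\mathbb E\langle\hat p,p\rangle=\sum_i\mathbb E\big[\mathbf 1[U_i\le t]\,\phi_i\big],\qquad\phi_i=\langle\hat p,s_i-p\rangle.\tag{9}$$

Condition on $p$ and on $U_i\le t$. Define $\phi_i'$ like $\phi_i$, but compute $\hat p$ on the dataset in which $s_i$ is replaced by an independent copy. Then $\mathbb E\phi_i'=0$ and $\mathbb E\phi_i'^2\le d$, so the positive and negative parts of $\phi_i'$ have equal means, at most $\sqrt d/2$.

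Both $|\phi_i|$ and $|\phi_i'|$ are at most $2d$. Applying privacy to the positive and negative parts gives

$$\mathbb E\phi_i\le(e^\epsilon-e^{-\epsilon})\sqrt d/2+4d\delta\le1.6\,\epsilon\sqrt d .$$

Since $nt\le\kappa/40$, (9) yields $2\mathbb E\langle\hat p,p\rangle\le0.04d$. Thus $\mathbb E\|\hat p-p\|^2\ge d/3-0.04d\ge d/4$.

As $\|\hat p-p\|^2\le4d$, it is at least $d/8$ with probability at least $1/32$. The same is then true for some fixed $p$. On this event the original estimate errs by at least $T(t)/\sqrt8\ge\mathrm{err}/250$. ∎

## 5 APPLICATIONS

All bounds in this section come from Algorithm 1, which is told none of the moment or growth parameters. We assume that the stated $r$ lies in $[r_0,r_1]$ and that Conditions 2 and 3 hold, as discussed in Section 3.1. The notation $\tilde O$ hides powers of $\Lambda$ and $\ln n$.

### 5.1 A Moment Criterion

For $p\in(1,\infty]$, define

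$$M_p(\theta)=(\mathbb E\|g(\theta)\|^p)^{1/p},\qquad\rho=3\Lambda\Big(\frac1{\sqrt n}+\Big(\frac\kappa n\Big)^{1-1/p}\Big).$$

**Corollary 5.1.** *Condition 1 holds if $\rho M_p(\theta)\le r$ on $\mathcal S_r$. In particular, it holds if $M_p(\theta)\le M+b\|\nabla F(\theta)\|$ on $\mathcal S_r$, with $\rho b\le1/2$ and $r\ge2\rho M$.*

*Proof.* Take $c=M_p\,(n/\kappa)^{1/p}$ in (1). Each of the first two terms is at most $M_p(\kappa/n)^{1-1/p}$. For $p\ge2$, the third is at most $M_p/\sqrt n$. For $p<2$, the bounds $\mathbb E\min(X,c)^2\le M_p^pc^{2-p}$ and $\kappa\ge1$ show that it is at most $M_p(\kappa/n)^{1-1/p}$. Hence $\Lambda\,\mathrm{err}(\theta)\le\rho M_p(\theta)$. ∎

### 5.2 Comparison with Existing Bounds

**Heavy tails.** If $M_p\le M$ on $\mathcal S_r$, we may take

$$r=\tilde O\Big(\frac M{\sqrt n}+M\Big(\frac\kappa n\Big)^{1-1/p}\Big),$$

with excess loss $13Rr$. This has the same dependence on $n$, $d$ and $\epsilon$ as the rates of [9] for approximate DP and [20] for pure DP. There, $M$ bounds a moment of each loss's Lipschitz constant over the whole domain. Here it bounds a pointwise moment at approximate solutions only. If that moment is comparable to the mean norm, the error is proportional to the mean gradient norm near the solution, the quantity that DPIS tracks.

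**Growth.** Suppose also that $F(\theta)-\min F\ge\alpha\,\mathrm{dist}(\theta,\arg\min F)^q$ for some $q>1$. By convexity, the excess loss is at most $r$ times this distance, and hence at most $(r^q/\alpha)^{1/(q-1)}$. This extends the adaptive rates of [7] from Lipschitz losses to local moment bounds.

**Small gradients at the optimum.** Suppose the losses are $H$-smooth and $F$ has growth exponent $q=2$ around a unique minimizer $\theta^*$. Corollary 5.1 applies with $M=M_p(\theta^*)$ and $b=H/\alpha$. Once $\rho H\le\alpha/2$, we obtain $r=\max\{r_0,2\rho M_p(\theta^*)\}$. Under interpolation, $M_p(\theta^*)=0$, and the sample size is polylogarithmic in $1/r_0$, a phenomenon first shown in [5]. The corollary gives the same conclusion whenever $M_p\le b\|\nabla F\|$, with no growth condition.

**User-level privacy.** Let each record be a user whose loss is the average of $s$ i.i.d. $G$-Lipschitz losses. Vector concentration gives $M_p(\theta)\le\|\nabla F(\theta)\|+O(G\sqrt{p/s})$. Take $p=\max(2,\ln n)$ and $b=1$. Once $n$ exceeds $\kappa$ by a polylogarithmic factor,

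$$r=\tilde O\Big(\frac G{\sqrt{ns}}+\frac{G\kappa}{n\sqrt s}\Big).$$

This is the optimal user-level rate [8], obtained with no step designed for that setting.

**An exponential improvement.** Consider Poisson regression, with $x\sim\mathcal N(0,\mathbf I)$, $y\sim\mathrm{Poisson}(e^{\langle x,\theta^*\rangle})$, $\|\theta^*\|\le1\le R$, and

$$f(\theta;x,y)=e^{\langle x,\theta\rangle}-y\langle x,\theta\rangle .$$

Even on the unit ball, a typical loss has Lipschitz constant $e^{\Omega(\sqrt d)}$. On a ball of large radius $R$, the largest pointwise gradient moment is $e^{\Omega(R^2)}$. Bounds stated through either quantity inherit these factors.

However, $\nabla^2F(\theta)=e^{\|\theta\|^2/2}(\mathbf I+\theta\theta^\top)\succeq\mathbf I$. So for $r\le1$, the set $\mathcal S_r$ lies in the ball of radius 2, where $M_p=O_p(\sqrt d)$ for every finite $p$. Theorem 3.1 gives

$$\|\hat\theta-\theta^*\|\le r=\tilde O_p\Big(\sqrt{\frac dn}+\sqrt d\,\Big(\frac\kappa n\Big)^{1-1/p}\Big)$$

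whenever this quantity is at most 1. The dependence on $d$ is polynomial, and the dependence on $R$ is polylogarithmic.

## 6 RELATED WORK

Several methods adapt private training to the observed gradient norms. DPIS [26] and Fay et al. [15] adapt the sampling probabilities, and Andrew et al. [3] track a quantile of the norms. Varshney et al. [25] prove that adaptive clipping reaches the noise level of the residuals in linear regression. Their result and the interpolation analysis of Asi et al. [5] are the closest predecessors of Theorem 3.1. Both use structural assumptions to control the gradients away from the optimum. To our knowledge, no earlier private guarantee for general convex losses depends on the gradient distribution only at approximate solutions.

Minimax rates are known for Lipschitz losses [11, 12, 16], growth conditions [7], heavy tails [9, 19, 20] and user-level privacy [8, 21]. On their own classes, these works often have better logarithmic factors or running times than ours, and they allow constraints. The method of [8] also needs fewer users. Instance-specific guarantees are known through inverse sensitivity [6], and the choice of a clipping threshold for a single mean is studied in [17, 18]. Equation (1) expresses the bias–noise trade-off familiar from that literature.

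The components of DPLN have earlier sources. Convex Lipschitz extensions appear in private optimization in [12], and Lowy [20] uses them for heavy tails. Recursive regularization is due to Allen-Zhu [2] and was made private by Arora et al. [4]. It is related to the localization method of [16]. The curve in Lemma 4.2 is Minty's parametrization [22], and the fixed-point form of Condition 1 follows the pattern of local complexity bounds [10]. The new step is Lemma 4.2, together with its use to control both the sampling error and the choice of threshold without global gradient bounds.

## 7 CONCLUSION

For convex losses, the cost of privacy is governed by the gradient norms at approximate solutions. DPLN attains this cost up to logarithms without knowing it, and under approximate DP it cannot be substantially improved in the local minimax sense. This proves, for convex problems, the principle that motivates DPIS. It remains open whether a method as cheap as DP-SGD can achieve the same guarantee, and what the right analogue is for nonconvex losses.
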